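# SUPERLINEAR CONVERGENCE WITH THE UNITY STEPSIZE IN AN EXTRAPOLATED PENALTY METHOD: DEGENERATE ANALYTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

## RESUME

Nous construisons une méthode de pénalisation pour les problèmes à données analytiques sous contraintes d'égalité. Si ses itérés restent bornés, ils convergent avec un ordre supérieur à 1 vers un point de Fritz John ou vers un point stationnaire de la violation des contraintes. A partir d'un certain rang, chaque itération résout un seul programme quadratique, en un point extrapolé, et accepte le pas unité. Aucune qualification des contraintes ni condition du second ordre n'est requise. L'ordre dépend du problème. C'est inévitable pour les méthodes déterministes qui évaluent des dérivées d'ordre borné en un nombre borné de points par itération.

## ABSTRACT

We construct a penalty method for equality-constrained problems with real analytic data. If its iterates stay bounded, they converge with Q-order greater than 1 to a Fritz John point or to a stationary point of the constraint violation. After a finite initial phase, each iteration solves one strictly convex quadratic program, at an extrapolated point, and accepts the unity stepsize. No constraint qualification or second-order condition is assumed, the limit need not be isolated, and a Lagrange multiplier need not exist. The order depends on the problem. We prove that this is unavoidable for deterministic methods which evaluate derivatives of bounded order at a bounded number of points per iteration.

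## I - INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be real analytic. We study the problem

$$(1.1)\qquad \text{Min } f(x),\quad g(x)=0 .$$

We write $|\cdot|$ for the Euclidean norm, $\nabla g$ for the matrix with columns $\nabla g_i$, and $L(x,\lambda)=f(x)+\lambda^Tg(x)$.

One would like a globally convergent method for (1.1) which eventually solves one quadratic program per iteration, takes the full step, and converges superlinearly. J.F. Bonnans [3] obtained such a method from the penalty function $f+p^Tg+r\|g\|$, by adapting $p$ and $r$. His result on the rate assumes independent constraint gradients, second-order sufficiency and superlinearly convergent directions. His global theorem also allows a limit point at which the gradients are dependent, and gives no rate there.

This case can be very different from the regular one. The solution of

$$(1.2)\qquad \text{Min } x_1,\quad x_2^2-x_1^3+x_1^4=0$$

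is the origin. It has no Lagrange multiplier, and it is not a local minimum of $f+p^Tg+r\|g\|$ for any $p$ and $r$.

Stabilized methods have since removed the constraint qualification: see S.J. Wright [18], D. Fernández and M. Solodov [9], A.F. Izmailov and M. Solodov [13], and recently N.T.V. Hang and E. Sarabi [12]. They need a multiplier which satisfies second-order sufficiency or is at least noncritical. For semidefinite programs, the globalized method of C. Bao et al. [1] is superlinear under second-order sufficiency and the strict Robinson condition. At an isolated singular zero of a polynomial system, deflation restores quadratic convergence (G. Lecerf [14], A. Leykin et al. [15]), but it uses derivatives whose order depends on the singularity.

We show that, for analytic data, none of these conditions is needed. For $a\in\mathbb R^n$ and $t>0$ put

$$(1.3)\qquad \theta_{a,t}(x)=f(x)+\frac1{2t}|g(x)|^2+\frac t2|x-ta|^2 .$$

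When $\nabla^2\theta_{a,t}(y)$ is positive definite, the Newton step at $y$ solves the strictly convex quadratic program

$$(1.4)\qquad \underset{d}{\text{Min}}\ \ \nabla f(y)^Td+\tfrac12d^T\nabla^2_{xx}L(y,\lambda)d+\frac1{2t}|g(y)+\nabla g(y)^Td|^2+\frac t2|y+d-ta|^2,$$

where $\lambda=g(y)/t$. Our iteration reduces $t$ superlinearly, computes $y$ as a linear combination of recent iterates, and solves (1.4) once. The results are as follows.

- On every analytic problem and from every starting point, the algorithm either generates unbounded points or converges with Q-order greater than 1 to a stationary point. In the second case the unity stepsize is eventually always accepted (theorem 3.1).
- On every convex analytic semidefinite program with a nonempty bounded feasible set, it converges to an optimal solution with R-order greater than 1 (corollary 3.1). No Slater point, strict complementarity or uniqueness is required.
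- No deterministic method using a bounded number of evaluations per iteration, of derivatives of bounded order, attains one order greater than 1 on all analytic problems. This holds already for $n=m=2$ (theorem 4.1).

Several ingredients are classical. Extrapolation along penalty trajectories goes back to A.V. Fiacco and G.P. McCormick [10], and N.I.M. Gould [11] proved fast convergence of a quadratic penalty method in the regular case. Interpolation in a fractional power of the parameter is the idea of the power series method of A.P. Morgan, A.J. Sommese and C.W. Wampler [16], which is the closest earlier work. J. Stoer, M. Wechs and S. Mizuno [17] use the square root of the parameter to obtain superlinear convergence on degenerate sufficient linear complementarity problems. S. Basu and A. Mohammad-Nezhad [2] study such reparametrizations for the semidefinite central path. The generic vector $a$ comes from S.N. Chow, J. Mallet-Paret and J.A. Yorke [6].

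To our knowledge, these works give no order of convergence per Newton step at an arbitrary singularity. Two difficulties have to be overcome. The domain of convergence of Newton's method shrinks like an unknown power of $t$, and the error left by each step is fed back into the following extrapolations.

Our results are asymptotic and assume exact arithmetic. We do not bound the length of the initial phase, and we make no claim of practical efficiency.

Paragraph II analyses the iteration when its parameters suit the problem. Paragraph III finds such parameters automatically. Paragraph IV proves the lower bound.

## II - LOCAL PROPERTIES OF THE EXTRAPOLATED NEWTON ITERATION

On each ball of $\mathbb R^n$ there is a constant $K$ such that, for $0<t\le1$,

$$(2.1)\qquad \nabla^2\theta_{a,t}\ \text{ is bounded by } K/t \text{ and is Lipschitz with constant } K/t .$$

Call a set or a map *definable* if it is described by a first-order formula built from polynomials and from restrictions of analytic functions to compact balls. We use three standard facts (L. van den Dries [7], L. van den Dries and C. Miller [8]).

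**(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. The closure of a definable null subset of $\mathbb R^n$ is null.

**(D2)** If a definable set of pairs $(x,t)$ has finitely many points for each small $t>0$, then for small $t>0$ it is a finite union of graphs of definable maps of $t$.

**(D3)** A definable function of $t>0$ has a convergent Puiseux expansion for small $t$. If it is bounded, it thus equals $Z(t^{1/q})$, with $q$ a positive integer and $Z$ analytic near $0$. If it is positive, it exceeds some power of $t$.

When $a$ and an integer $q\ge1$ are fixed, we write

$$\varphi_u=\theta_{a,u^q}.$$

A *minimizing arc with exponent* $N$, where $N\ge 2q$ is an integer, is a nonconstant map $Z$, analytic near $0$, such that for small $u>0$

$$(2.2)\qquad \nabla\varphi_u(Z(u))=0,\qquad \nabla^2\varphi_u(Z(u))\succeq u^NI .$$

**Proposition 2.1**

*Let $R>0$. There is an open set $A_R\subset\mathbb R^n$, with null complement, having the following property. For each $a\in A_R$ there are integers $q\ge1$ and $N\ge2q$, a number $\bar u>0$, and a finite set $\mathcal Z$ of nonconstant maps analytic near $[0,\bar u]$, such that for $0<u\le\bar u$:*

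*(i) For $Z\in\mathcal Z$, the point $Z(u)$ is critical for $\varphi_u$, and all eigenvalues of $\nabla^2\varphi_u(Z(u))$ have modulus at least $u^N$. If they are all positive for one $u$, then $Z$ is a minimizing arc.*

*(ii) If $|x|\le R$ and $|\nabla\varphi_u(x)|\le u^{3N}$, then $|x-Z(u)|\le u^{-N}|\nabla\varphi_u(x)|$ for some $Z\in\mathcal Z$.*

*Moreover, each strict local solution $\bar x$ of (1.1) with $|\bar x|<R$ equals $Z(0)$ for some minimizing arc $Z\in\mathcal Z$.* □

**Proof**

We have $\nabla\theta_{a,t}=t^2(\Phi_t-a)$, where

$$\Phi_t(x)=t^{-3}\big(\nabla g(x)g(x)+t\nabla f(x)+t^2x\big).$$

Let $B$ be the closed ball of radius $R+1$ about $0$. Let $T(a)$ be the set of $t\in\,]0,1]$ for which $\theta_{a,t}$ has a critical point in $B$ with singular Hessian.

By Sard's theorem, almost every $a$ is a regular value of all the maps $\Phi_{1/k}$, $k\ge1$. For such $a$, the set $T(a)$ contains no number $1/k$, so by (D1) its closure does not contain $0$. The set of $a$ for which $0\in\overline{T(a)}$ is therefore null, and it is definable. We obtain $A_R$ by removing its closure and the point $0$ from $\mathbb R^n$.

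Fix $a\in A_R$. For small $t$ the critical points of $\theta_{a,t}$ in $B$ are nondegenerate, hence finite in number. By (D2) and (D3) they are the points $Z(t^{1/q})$, where $Z$ ranges over a finite set $\mathcal Z$ of analytic maps. If some $Z$ were a constant $x$, the polynomial $t\mapsto t^3(\Phi_t(x)-a)$ would vanish identically. This is excluded by $a\ne0$.

Let $\sigma_{\min}$ denote the least singular value. The function

$$t\mapsto\min_{x\in B}\ \max\{|\nabla\theta_{a,t}(x)|,\ \sigma_{\min}(\nabla^2\theta_{a,t}(x))\}$$

is definable, and positive for small $t$. By (D3) it is at least $2t^\ell$ for small $t$, with some integer $\ell\ge2$. Put $N=q\ell$. This gives (i), because eigenvalues which do not vanish cannot change sign.

Let $x$ be as in (ii), and put $H=\nabla^2\varphi_u(x)$ and $\rho=u^{-N}|\nabla\varphi_u(x)|\le u^{2N}$. The preceding bound gives $\|H^{-1}\|\le u^{-N}/2$. Consider the map

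$$v\mapsto v-H^{-1}\nabla\varphi_u(x+v)$$

on the ball $|v|\le\rho$. Its value at $0$ has norm at most $\rho/2$. By (2.1) its Lipschitz constant is at most $Ku^{N-q}/2$, which is at most $1/2$ for small $u$. It has a fixed point $v$, and $x+v$ is a critical point in $B$. This proves (ii).

Finally, take a closed ball about $\bar x$, contained in $B$, in which $\bar x$ is the only solution of (1.1). The minimizers $x_t$ of $\theta_{a,t}$ on this ball satisfy

$$f(x_t)+|g(x_t)|^2/(2t)\le f(\bar x)+O(t),$$

so $x_t\to\bar x$. For small $t$ they are critical points with positive semidefinite Hessian. Some $Z\in\mathcal Z$ passes through them for a sequence $t\to0$. By (i) it is a minimizing arc, and $Z(0)=\bar x$. □

We now define the iteration. Fix $\sigma\in\,]0,1/2[$ once and for all. A **run** is determined by $a$, $q$, an integer $w\ge2$, a number $s\in\,]0,1/2]$ and a point $x^1$. Put

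$$\alpha=1+\frac1{2w},\qquad \beta=1+\frac1{3w},$$

$$(2.3)\qquad u_k=s-(k-1)s^w\ \ (1\le k\le w),\qquad u_k=u_{k-1}^{\alpha}\ \ (k>w),\qquad t_k=u_k^q .$$

The $u_k$ decrease strictly to $0$, and $u_w\ge s/2$.

For $2\le k\le w$, the point $x^k$ is the result of $w$ Newton steps on $\varphi_{u_k}$, started at $x^1$. The first $w$ values of $u$ are close together so that these points follow the same arc.

For $k>w$, let $P_k$ be the polynomial map of degree less than $w$ with $P_k(u_j)=x^j$ for $k-w\le j<k$. Set

$$(2.4)\qquad y^k=P_k(u_k),\qquad d^k=-\nabla^2\varphi_{u_k}(y^k)^{-1}\nabla\varphi_{u_k}(y^k),\qquad x^k=y^k+d^k,$$

and $\delta_k=|x^k-x^{k-1}|$. The run **stops** if a Hessian to be inverted is not positive definite, or if one of the following tests fails:

$$(2.5)\qquad |\nabla\varphi_{u_k}(y^k)|\le t_k,\qquad |d^k|\le t_k\qquad(k>w),$$

$$(2.6)\qquad \varphi_{u_k}(y^k+d^k)-\varphi_{u_k}(y^k)\le\sigma\,\nabla\varphi_{u_k}(y^k)^Td^k\qquad(k>w),$$

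$$(2.7)\qquad \delta_k\le\min\{\delta_{k-1}/2,\ \delta_{k-1}^{\,\beta}\}\qquad(k>w+1).$$

Test (2.6) is Armijo's condition for the unity stepsize.

**Theorem 2.1**

*Let $Z$ be a minimizing arc with exponent $N$, and write $Z(u)=\bar x+cu^\nu+O(u^{\nu+1})$ with $c\neq0$ and $\nu\ge1$. Suppose that*

$$(2.8)\qquad w\ge4N+2,\qquad w>\nu .$$

*If $s$ is small enough and $|x^1-Z(s)|\le s^{w^2}$, then the run never stops, $x^k\to\bar x$, and*

$$\frac{|x^{k+1}-\bar x|}{|x^k-\bar x|^{\alpha}}\to|c|^{1-\alpha}.\qquad\square$$

We first estimate the Newton step and the extrapolation separately.

**Lemma 2.1**

*Let $u>0$ be small enough, and let $e=|y-Z(u)|\le u^{2N}$. Then $\nabla^2\varphi_u(y)$ is positive definite, and the Newton step $d$ at $y$ satisfies*

$$(2.9)\qquad |y+d-Z(u)|\le u^{-2N}e^2 .$$

*The inequalities (2.5) and (2.6) hold for $(y,d,u)$.* □

**Proof**

Apply (2.1) on a ball about $\bar x$, and put $K_u=Ku^{-q}$. Since $N\ge2q$, we have $K_uu^N\to0$. Hence $H=\nabla^2\varphi_u(y)$ satisfies

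$$H\succeq(u^N-K_uu^{2N})I\succeq\tfrac12u^NI .$$

Taylor's formula for the gradient gives

$$|y+d-Z(u)|\le\|H^{-1}\|\,K_ue^2/2\le u^{-2N}e^2\le e .$$

Thus $|d|\le2u^{2N}\le u^q$. Also $|\nabla\varphi_u(y)|\le K_ue\le u^q$. Finally,

$$\varphi_u(y+d)-\varphi_u(y)\le-\tfrac12d^THd+K_u|d|^3\le-(\tfrac12-4K_uu^N)\,d^THd .$$

As $\nabla\varphi_u(y)^Td=-d^THd$ and $\sigma<1/2$, this gives (2.6). □

**Lemma 2.2**

*There is a constant $C$, depending only on $Z$ and $w$, with the following property. Let $v_1>\dots>v_w>v\ge0$ be small, and put*

$$\gamma_j=\min\{v_j,\ \min_{l\ne j}|v_j-v_l|\}.$$

*If $P$ has degree less than $w$ and $|P(v_j)-Z(v_j)|\le\gamma_j^w$ for all $j$, then*

$$|P(v)-Z(v)|\le C\,v_1\cdots v_w .\qquad\square$$

**Proof**

Let $P_0$ interpolate $Z$ exactly at the $v_j$. The remainder formula, applied to each coordinate, gives

$$|P_0(v)-Z(v)|\le C_0\prod_j|v-v_j|\le C_0\prod_jv_j .$$

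The $j$-th Lagrange basis polynomial has modulus at most $\gamma_j^{1-w}\prod_{l\ne j}v_l$ at $v$. Therefore

$$|P(v)-P_0(v)|\le\sum_j\gamma_j\prod_{l\ne j}v_l\le w\prod_lv_l .\qquad\square$$

**Proof of theorem 2.1**

Constants $C$ may depend on $Z$ and $w$, but not on $s$ or $k$. Put $e_k=|x^k-Z(u_k)|$. We show that

$$(2.10)\qquad e_k\le s^{w^2}\ \ (k\le w),\qquad e_k\le(u_k/2)^w\ \ (k>w).$$

Let $2\le k\le w$. We have $|x^1-Z(u_k)|\le Cs^w$ and $u_k\ge s/2$. Since $w-2N\ge w/2+1$, it follows for small $s$ that

$$u_k^{-2N}|x^1-Z(u_k)|\le s^{w/2}.$$

By (2.9), each Newton step replaces this scaled error by at most its square. After $w$ steps the error is at most $s^{w2^{w-1}}\le s^{w^2}$.

Now let $k>w$, and assume (2.10) for all smaller indices. For small $s$ we have $u_{j+1}\le u_j/2$ for every $j\ge w$. In lemma 2.2, the number $\gamma$ attached to the node $u_j$ is then at least $s^w$ if $j\le w$, and at least $u_j/2$ if $j>w$. So the lemma applies to $P_k$.

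By (2.3) and $s\le2u_w$, we have $u_{k-j}\le2u_k^{\alpha^{-j}}$ for $1\le j\le w$. Bernoulli's inequality gives

$$\sum_{j=1}^w\alpha^{-j}\ge\sum_{j=1}^w\Big(1-\frac j{2w}\Big)=\frac{3w-1}4 .$$

Consequently

$$|y^k-Z(u_k)|\le C\,u_k^{(3w-1)/4}.$$

By (2.8) this exponent exceeds $2N$, so lemma 2.1 applies for small $s$. It gives a positive definite Hessian, the tests (2.5) and (2.6), and

$$e_k\le C^2u_k^{(3w-1)/2-2N}\le C^2u_k^{w+1/2}\le(u_k/2)^w .$$

This proves (2.10).

Since $w>\nu$, we obtain for $k\ge w$

$$|x^k-\bar x|=|c|u_k^\nu(1+o(1)),\qquad \delta_{k+1}=|c|u_k^\nu(1+o(1)),$$

where $o(1)$ tends to $0$ with $u_k$, uniformly in $s$ and $k$. As $\alpha>\beta>1$, the second relation gives (2.7) for small $s$. The first gives the stated limit. □

**Remark 2.1**

For polynomial data the order can be made explicit. Let $D\ge3$ bound the degree of $F(x,t)=t\nabla\theta_{a,t}(x)$ in $(x,t)$, and take $q$ minimal for the arc. Then $u\mapsto(Z(u),u^q)$ is a primitive parametrization of a branch of an algebraic curve of degree at most $D^n$. By Bézout's theorem, $q\le D^n$, $\nu\le D^n$, and $\det D_xF$ vanishes along the arc to order at most $n(D-1)D^n$. One may thus take $N=nD^{n+1}$ and $w=4N+2$, which gives

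$$\alpha=1+\frac1{8nD^{n+1}+4}.$$

Suitable values of $a$, $q$ and $w$ are not known in advance. The next paragraph shows that they need not be.

## III - A GLOBAL ALGORITHM WITH ORDER GREATER THAN ONE

Consider the triples $(a,q,w)$ with $a\in\mathbb Q^n$, $|a|\le1$, and integers $q\ge1$, $w\ge2$. Fix a sequence $(a_j,q_j,w_j)$ in which each of them occurs infinitely often. Fix also a sequence $s_j\to0$ in $]0,1/2]$. Neither sequence depends on the problem.

The parameters are changed only when a test fails. This is in the spirit of [3], where the penalty coefficient is lowered only after a rejection of the unity stepsize.

**Algorithm 1**

0) Choose $x^0\in\mathbb R^n$ and set $j=1$.

1) Set $(a,q,w,s)=(a_j,q_j,w_j,s_j)$. Start from a point at which $\varphi_s\le\varphi_s(x^0)$, for instance the better of $x^0$ and the last computed point. Apply a descent method to $\varphi_s$ until it reaches a point $x^1$ with

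$$(3.1)\qquad |\nabla\varphi_s(x^1)|\le s^{2w^2},\qquad \nabla^2\varphi_s(x^1)\succeq-s^{2w^2}I .$$

2) Perform the run defined by $(a,q,w,s,x^1)$.

3) If the run stops, set $j=j+1$ and go to 1). □

In step 1, any descent method will do if it reaches (3.1) in finitely many steps whenever its iterates are bounded. Here is an elementary one. If the first inequality fails, take the normalized negative gradient as direction. If only the second fails, take a unit eigenvector for the least eigenvalue, with the sign that makes the slope nonpositive. Move by the largest $h\in\{1,1/2,1/4,\dots\}$ which lowers $\varphi_s$ by at least $h^3$. On a bounded set, Taylor's formula bounds these $h$ away from $0$, so the process is finite.

**Theorem 3.1**

*Let $f$ and $g$ be real analytic, and let $x^0$ be arbitrary.*

*a) Either the points generated in step 1, over all $j$, form an unbounded set, or some run never stops. The first event is impossible under either of the following conditions:*

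$$(3.2)\qquad |g(x)|\to\infty\text{ as }|x|\to\infty,\text{ and } f+\tfrac12|g|^2\text{ is bounded below;}$$

$$(3.3)\qquad g(x^0)=0,\text{ and } f\text{ has bounded level sets.}$$

*b) In a run which never stops, each iteration $k>w$ solves one strictly convex program (1.4), and the unity stepsize satisfies Armijo's condition. The sequences $x^k$ and $y^k$ converge to a point $\bar x$, and for large $k$*

$$(3.4)\qquad |x^{k+1}-\bar x|\le2\,|x^k-\bar x|^{\beta},\qquad\beta>1 .$$

*c) In that run, the vectors $\lambda^k=g(y^k)/t_k$ satisfy*

$$(3.5)\qquad \nabla_xL(y^k,\lambda^k)=O(t_k),\qquad \nabla^2_{xx}L(y^k,\lambda^k)+t_k^{-1}\nabla g(y^k)\nabla g(y^k)^T+t_kI\succ0 .$$

*The point $\bar x$ satisfies the first- and second-order necessary conditions for minimizing $|g|^2$. If it is feasible, it is a Fritz John point of (1.1). If the $\nabla g_i(\bar x)$ are independent, it is feasible and satisfies the first- and second-order necessary conditions of (1.1).* □

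**Proof**

a) Suppose that the points of step 1 lie in the ball of radius $R$ about $0$. Then step 1 always terminates. Suppose also that every run stops.

The set $A_R$ is open and dense, so it contains a rational $a$ with $|a|\le1$. Take $q$, $N$ and $\mathcal Z$ from proposition 2.1, and choose $w$ satisfying (2.8) for every $Z\in\mathcal Z$. The triple $(a,q,w)$ is used with arbitrarily small values of $s$.

For such $s$, (3.1) and proposition 2.1(ii) give some $Z\in\mathcal Z$ with

$$|x^1-Z(s)|\le s^{2w^2-N}\le s^{w^2}.$$

By (2.1) and (3.1),

$$\nabla^2\varphi_s(Z(s))\succeq-(s^{2w^2}+Ks^{w^2-q})I\succ-s^NI .$$

Proposition 2.1(i) then shows that $Z$ is a minimizing arc. Since $\mathcal Z$ is finite, theorem 2.1 applies once $s$ is small enough. The corresponding run does not stop, which is a contradiction.

Every point $x$ of step 1 satisfies, with $t=s^q\le1/2$,

$$\tfrac12|g(x)|^2+tf(x)\le\tfrac12|g(x^0)|^2+tf(x^0)+\tfrac12t^2(|x^0|+1)^2 .$$

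The left side is at least $\frac14|g(x)|^2+t\,(f(x)+\frac12|g(x)|^2)$. Under (3.2), this bounds $|g(x)|$, hence $x$, independently of $j$. Under (3.3), division by $t$ bounds $f(x)$ from above, hence bounds $x$.

b) The first assertion holds because no test fails. By (2.7) the $\delta_k$ are summable, so $x^k$ has a limit $\bar x$. By (2.5), $y^k$ has the same limit.

If $\delta_k=0$ for some $k>w$, the sequence $x^k$ is eventually constant. Otherwise (2.7) gives $\delta_{k+1}/\delta_k\to0$, so that $|x^k-\bar x|/\delta_{k+1}\to1$. A further use of (2.7) gives (3.4).

c) The relations (3.5) restate the bound on the gradient in (2.5) and the positive definiteness of the Hessian. Multiply them by $t_k$ and pass to the limit. This shows that $\frac12|g|^2$ has zero gradient and positive semidefinite Hessian at $\bar x$.

Dividing the first relation by $|(1,\lambda^k)|$ and taking a subsequence gives $(\lambda_0,\lambda)\ne0$ with $\lambda_0\nabla f(\bar x)+\nabla g(\bar x)\lambda=0$.

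If the gradients are independent, $\nabla g(\bar x)g(\bar x)=0$ gives $g(\bar x)=0$, and $\lambda^k$ converges to a multiplier $\bar\lambda$. Each $v\in\ker\nabla g(\bar x)^T$ is a limit of vectors of $\ker\nabla g(y^k)^T$. Hence (3.5) gives $v^T\nabla_{xx}^2L(\bar x,\bar\lambda)v\ge0$. □

In the last run, an iteration evaluates $f$, $g$ and their first two derivatives at $y^k$, and only $f$ and $g$ at $x^k$. An accuracy $\varepsilon$ on $x$ thus costs $O(\log\log(1/\varepsilon))$ evaluations and linear systems, with constants depending on the problem and on $x^0$.

The proof also shows that $a$ may be kept fixed, provided that it lies in $A_R$ for every integer $R$. Almost every $a$ has this property.

Problem (1.2) satisfies (3.2). The only infeasible stationary point of $|g|^2$ is $(3/4,0)$, and the only Fritz John point besides the origin is $(1,0)$. Both violate the second-order conditions in c). From every starting point, the algorithm therefore converges to the solution with Q-order greater than 1.

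We next consider the convex problem

$$(3.6)\qquad \text{Min } f(x),\quad \Gamma(x)\preceq0 .$$

Here $f$ is convex and analytic, $\Gamma$ is analytic with values in the symmetric matrices, and $x\mapsto v^T\Gamma(x)v$ is convex for each $v$. This covers convex inequalities, affine equalities (as pairs of inequalities) and linear semidefinite programs.

Following the factorization idea of S. Burer and R.D.C. Monteiro [5], we introduce a square matrix $S$ and put $g(x,S)=\Gamma(x)+SS^T$. Matrices carry the Frobenius norm.

**Corollary 3.1**

*Suppose that the feasible set of (3.6) is nonempty and bounded. From every starting point, algorithm 1 applied to $f$ and $g$ converges with Q-order greater than 1 to a pair $(\bar x,\bar S)$, and $\bar x$ solves (3.6).* □

**Proof**

The convex function $\lambda_{\max}(\Gamma(x))$ has a nonempty bounded level set. It is therefore at least $c|x|-C$ for some $c>0$ and $C$. It is also at most $|g(x,S)|$. For bounded $x$, $|g|$ tends to infinity with $|S|$. Since $f$ has an affine minorant, (3.2) holds. It remains to prove optimality.

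Write $y^k=(x,S)$, $t=t_k$ and $\Lambda=g(x,S)/t$. The first relation of (3.5) reads

$$\nabla f(x)+\Gamma'(x)^*\Lambda=O(t),\qquad \Lambda S=O(t).$$

Suppose that $\Lambda v=-\mu v$ with $\mu>0$ and $|v|=1$. Then $|S^Tv|\le Ct/\mu$. As $S$ is square, some unit vector $z$ satisfies $|Sz|\le Ct/\mu$. The second relation of (3.5), in the direction $(0,vz^T)$, gives

$$0<-2\mu+4|Sz|^2/t+t\le-2\mu+4C^2t/\mu^2+t .$$

So the negative eigenvalues of $\Lambda$ tend to $0$. Its positive semidefinite part $\Lambda_+$ thus satisfies $\Lambda_+-\Lambda\to0$.

For any feasible $x^*$, convexity now gives

$$f(x^*)\ge f(x^*)+\langle\Lambda_+,\Gamma(x^*)\rangle\ge f(x)+\langle\Lambda,\Gamma(x)\rangle+o(1)=f(x)+|g(x,S)|^2/t+o(1).$$

The last step uses $\langle\Lambda,SS^T\rangle=O(t)$. Hence $g(\bar x,\bar S)=0$ and $f(\bar x)\le f(x^*)$. □

## IV - THE ORDER MUST DEPEND ON THE PROBLEM

A *method using $p$ derivatives* is any deterministic rule which selects points $z^1,z^2,\dots$, each as a function of the values and derivatives up to order $p$ of the data at the preceding points. Memory and arithmetic are not restricted.

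**Theorem 4.1**

*Let $p\ge0$ and $\tau>1$. For each method using $p$ derivatives there is an analytic problem (1.1), with $n=m=2$ and $f=0$, such that:*

*(i) condition (3.2) holds, $|g|^2$ has exactly one stationary point $\bar z$, and $g(\bar z)=0$;*

*(ii) $|z^k-\bar z|\ge\exp(-\tau^k)$ for all large $k$.* □

The iterates of a method can be counted among the points $z^k$, and $\tau$ is arbitrary. So no method with a bounded number of evaluations per iteration has one R-order greater than 1 on all these problems. By theorem 3.1, algorithm 1 has Q-order greater than 1 on each of them.

We construct the problem while the method runs, as R. Brent, S. Winograd and P. Wolfe [4] did for simple zeros in one variable. The zero will have high multiplicity along an unknown curve. Many evaluations are then spent approaching the curve before the zero can be located more precisely.

**Proof**

*a) The family of problems.* We work on the square $\Omega=\,]-1,1[^2$, with coordinates $(x,y)=(\tanh z_1,\tanh z_2)$. We take $g=\omega\gamma$, where

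$$(4.1)\qquad \omega=\frac1{(1-x^2)(1-y^2)},\qquad \gamma=\big(G,\ (x-c)^Mv(x)+UG\big).$$

Here $M$ is an integer, $c$ is a real number, and $v(x)$, $G(x,y)$, $U(x,y)$ are real on $\Omega$. Let $\|\cdot\|$ be the supremum norm on the complex polydisc of radius 2. The three functions will be holomorphic in its interior, with

$$(4.2)\qquad |c|+\|v-1\|+\|G-y\|+\|U\|\le\varepsilon$$

for a small absolute constant $\varepsilon$. By Cauchy's inequalities, $G$ is then 2-Lipschitz on $\Omega$.

We check (i). The map $\gamma$ has exactly one zero in $\overline\Omega$. It is given by $x=c$ and $G=0$, and it lies in $\Omega$. Since $\omega\to\infty$ at the boundary, (3.2) holds.

Let $X$ be the vector field with $Xx=(x-c)/M$ and $XG=G$. Then $Xy=y+O(\varepsilon)$ and $X\gamma=\gamma+O(\varepsilon)|\gamma|$. Moreover

$$X\log\omega=\frac{2x(x-c)}{M(1-x^2)}+\frac{2y\,(y+O(\varepsilon))}{1-y^2}\ge-O(\varepsilon).$$

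For small $\varepsilon$ we get $X|g|^2\ge|g|^2$. So the zero is the only stationary point of $|g|^2$.

The derivatives of $g$ at $z^k$ are determined by those of $\gamma$ at the corresponding point $(x_k,y_k)$, which we call a *query*. Since $\tanh$ is 1-Lipschitz, it suffices to bound $|x_k-c|$ from below.

*b) The constants.* Put $r=p+1$. For an integer $J\ge2$ put

$$B=2rJ+2,\qquad D=B+3,\qquad E=rJD+1 .$$

As $E$ is a polynomial in $J$, we can fix $J$ with $E^{1/J}<\tau$. Define

$$\kappa_0=1,\qquad\kappa_j=2rJ\kappa_{j-1}+2B+3,\qquad M=B+rJ(1+\kappa_J)+3 .$$

Constants $C$ below depend only on $r$ and $J$. Take $\rho_0>0$ small in terms of $r$, $J$ and $\varepsilon$, and put

$$\rho_b=\rho_0^{E^b},\qquad \eta_b=\rho_b^D .$$

Since $\rho_b\le\rho_0^{b+1}$, we may assume that $18^{rJ(b+1)}\le1/\rho_b$ for all $b\ge0$.

We start from $(c,v,G,U)=(0,1,y,0)$ and divide the queries into blocks of $J$, numbered $b=0,1,\dots$. At each stage $v$, $G$ and $U$ are real polynomials. We modify the data so that:

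- no answer already given is altered;
- the modifications made in block $b$ have total size at most $(J+3)\rho_b$;
- at the end of block $b$, the number $c$ moves by at most $5J\eta_b$, to a distance at least $2\eta_b$ from the abscissas of that block.

For small $\rho_0$, (4.2) is preserved, and the moves after block $b$ add up to at most $\eta_b$. A query of block $b$ thus satisfies $|x_i-c|\ge\eta_b$ for all later values of $c$.

*c) Answering the queries of block $b$.* Write $\rho=\rho_b$ and $\eta=\eta_b$. Call the $j$-th query of the block *near* if $|x-c|\le2^{-j}\rho$. Call all other queries *far*, including those of earlier blocks.

For a far query put $\Delta_i=|x_i-c|$. Then $\Delta_i\ge\rho^2$, and every later near query of the block is at distance at least $\Delta_i/2$ from it. We have

$$\prod_{b'<b}\eta_{b'}^{rJ}=\rho_0^{E^b-1}\ge\rho .$$

Hence, over any set of far queries,

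$$(4.3)\qquad \prod_i(\Delta_i/2)^r\ge\rho^B .$$

We arrange that, after the $j$-th query, $|G|\ge h_j:=\rho^{\kappa_j}$ at all near queries of the block. Nothing needs to be done if the new query is far. If it is near and lies within $h_{j-1}/4$ of an earlier near query, then $|G|\ge h_{j-1}/2\ge h_j$ there already.

Otherwise consider the product over all earlier queries

$$\Pi=\prod_i\big((x-x_i)^2+(y-y_i)^2\big)^r .$$

We have $\|\Pi\|\le1/\rho$. By (4.3), the value of $\Pi$ at the new query is at least $\rho^{2B}(h_{j-1}/4)^{2rJ}$. Replace $G$ by $G\pm\rho^2\Pi$, with the sign of $G$ at that query. Then $|G|\ge h_j$ there. The change has size at most $\rho$, and it preserves all earlier answers.

In every case, we answer the query with the current $\gamma$.

*d) Moving the zero.* At the end of the block, choose $c'$ with $|c'-c|\le5J\eta$ and at distance at least $2\eta$ from its $J$ abscissas. This is possible because the excluded intervals have total length at most $4J\eta$. Put

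$$W(x)=\prod_{\rm far}(x-x_i)^r,\qquad V(x)=\prod_{\rm near}(x-x_i)^r .$$

Then $\|W\|\le1/\rho$. By (4.3), $|W|\ge\rho^B$ on the complex disc $|x-c|\le\rho^2/2$.

Let $T=\sum_{l<M}T_l(x-c')^l$ be the Taylor polynomial at $c'$ of $(x-c)^Mv/W$. Cauchy's inequalities on the circle $|x-c'|=5J\eta$ give $|T_l|\le C\eta^{M-l}\rho^{-B}$. Therefore

$$(4.4)\qquad \|T\|\le C\rho^3,\qquad |T(x)|\le C\rho^{M-B}\ \text{ for complex } x \text{ with } |x-c|\le\rho .$$

By construction there is a polynomial $\hat v$ with

$$(x-c)^Mv-WT=(x-c')^M\hat v .$$

On the circle $|x|=2$ we have $|x-c'|\ge1$. The maximum principle thus gives $\|\hat v-v\|\le C\eta+C\rho^2\le\rho$.

Replacing $(c,v)$ by $(c',\hat v)$ subtracts $WT$ from $\gamma_2$. This preserves the answers at the far queries. We restore those at the near queries by changing $U$.

Let $\tilde T$ be the remainder of $T$ modulo $V$. Hermite's formula reads

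$$\tilde T(x)=\frac1{2\pi i}\oint_{|\zeta-c|=\rho}\frac{T(\zeta)}{V(\zeta)}\,\frac{V(\zeta)-V(x)}{\zeta-x}\,d\zeta .$$

On this contour $|V|\ge(\rho/2)^{rJ}$, so (4.4) gives $\|\tilde T\|\le C\rho^{M-B-rJ}$. Define

$$Q=\prod_{\rm near}\Big(1-\frac G{G(x_i,y_i)}\Big)^r,\qquad \hat U=U+W\tilde T\,\frac{1-Q}G .$$

The quotient $(1-Q)/G$ is a polynomial of norm at most $Ch_J^{-rJ}$. By the choice of $M$,

$$\|\hat U-U\|\le C\rho^{M-B-rJ(1+\kappa_J)-1}=C\rho^2\le\rho .$$

Replacing $(c,v,U)$ by $(c',\hat v,\hat U)$ changes $\gamma_2$ by

$$-W(T-\tilde T)-W\tilde TQ .$$

The first term is divisible by $WV$ and the second by $WQ$. Both vanish to order $r=p+1$ at every query made so far. All answers are preserved, and the three requirements of b) are met.

*e) The limit.* The data converge uniformly on the polydisc, and their limit satisfies (4.2). Derivatives converge on $\Omega$, so the method applied to the limit problem makes exactly the queries constructed above.

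The $k$-th query belongs to a block $b\le k/J$. Hence

$$|z^k-\bar z|\ge\eta_b\ge\exp\big(-D\,E^{k/J}\log(1/\rho_0)\big).$$

Since $E^{1/J}<\tau$, this proves (ii). □
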